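# Training conditional validity for overlapping categories

Claude

*Autonomous unpublished manuscript*

**Abstract.** The training conditional error probability of an inductive conformal predictor is governed by a beta distribution, and this remains true within each of several disjoint categories. For overlapping categories the usual method is quantile regression on $d$ features. The known distribution-free bounds on its excess error probability are of order $\sqrt{d/n}$ at best. This paper shows that in any given category the right order is $n^{-1/2}+d/n$. All moments of the error probability are bounded by those of an explicit beta distribution, and this bound is essentially attained. For continuous scores the two distributions are within $O(d/\sqrt n)$ of each other, and the leave-one-out estimate of the error probability is nearly as accurate as a hold-out estimate, in any dimension.

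## 1 Introduction

An inductive conformal predictor, or ICP (Papadopoulos et al., 2002), rejects a label when its conformity score falls below an order statistic of $n$ calibration scores. Vovk (2012, Propositions 2a and 2b) studied its error probability $V$ given the training set. At significance level $\epsilon$ he obtained

$$V\le\epsilon+\sqrt{\frac{\ln(1/\delta)}{2n}}\tag{1}$$

with probability at least $1-\delta$, and he identified the law of $V$ for continuous scores. He also showed that validity given the test object is generally unattainable, whereas validity given a category can be achieved by calibrating each category separately. This requires disjoint categories.

Categories defined by sex, age and label overlap. Using the most conservative of their thresholds (Barber et al., 2021) controls the error probability on one side only. The randomized online method of Bastani et al. (2022) controls both sides under a smoothness assumption. The standard method in the batch mode, and the subject of this paper, replaces the order statistic by quantile regression on $d$ features, such as the indicators of the categories (Jung et al., 2023; Gibbs et al., 2025a).

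The strongest distribution-free training conditional guarantees for this method that we know of are due to Duchi (2025) and Bairaktari et al. (2025). For a category of constant probability they bound the deviation of the error probability from $\epsilon$ by

$$O\Bigl(\sqrt{\epsilon(1-\epsilon)\,d\ln n/n}\Bigr)\quad\text{and}\quad O\bigl(\sqrt{d/n}\bigr),\tag{2}$$

respectively. The rate $\sqrt{d/n}$ matches a lower bound of Areces et al. (2024). That lower bound, however, concerns the worst of exponentially many sets.

We will see that the dimension does not belong under the square root. In any category containing $n$ calibration examples, with probability at least $1-\delta$,

$$V\le\epsilon+\frac{(1-\epsilon)d}{n+1}+\sqrt{\frac{\ln(1/\delta)}{2(n+1)}}.\tag{3}$$

The only assumption on the data is that the examples are i.i.d. For continuous scores there is a similar lower bound. To keep all of $d$ given categories within $\gamma$ of $\epsilon$, it therefore suffices that each contain $O(d/\gamma+\gamma^{-2}\ln(d/\delta))$ examples. The bounds (2) ask for order $d/\gamma^2$ or more.

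Section 2 defines the predictor. Section 3 proves the main results, Propositions 1a and 1b, which extend (1) and the beta law, respectively. Section 4 shows that their dependence on $d$ is sharp. Section 5 treats fuzzy categories. Section 6 gives a leave-one-out bound in which $d$ does not appear at all, and Section 7 concludes. Appendix A explains what the proofs owe to earlier work on random convex programs.

## 2 Quantile regression predictors

Examples $z=(x,y)$ belong to a measurable space $\mathbf Z=\mathbf X\times\mathbf Y$. The proper training set is fixed throughout. It may be used to choose

- a measurable *conformity score* $\alpha:\mathbf Z\to\mathbb R$;
- a measurable *feature map* $\phi:\mathbf Z\to\mathbf H$, where $\mathbf H$ is a separable Hilbert space;
- a continuous convex *penalty* $R:\mathbf H\to\mathbb R$.

The main case is $\mathbf H=\mathbb R^D$ and $R=0$. Fix $\epsilon\in(0,1)$ and put

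$$r(z,\theta):=\langle\theta,\phi(z)\rangle-\alpha(z),\qquad \rho(r):=(1-\epsilon)\max(r,0)+\epsilon\max(-r,0).$$

Given a calibration set $z_1,\dots,z_l$, let $\hat\theta$ be the minimizer of smallest norm of

$$R(\theta)+\sum_{i=1}^l\rho(r(z_i,\theta)).\tag{4}$$

We assume that the minimum is attained for every finite sequence of examples, including the empty one. This is automatic in the main case and for ridge penalties. The *quantile regression predictor* is

$$\Gamma:=\{z\mid r(z,\hat\theta)\le0\}.$$

For an object $x$ it outputs $\{y\mid(x,y)\in\Gamma\}$, so it errs on $z$ when $r(z,\hat\theta)>0$.

A vector $v\in\mathbf H$ is *free* if $R$ is constant along $v$, that is, $R(\theta+tv)=R(\theta)$ for all $\theta$ and $t$. A set $G\subseteq\mathbf Z$ is a *category of dimension* $d<\infty$ if its indicator equals $\langle v,\phi(\cdot)\rangle$ for a free $v$ and the span of $\phi(G)$ has dimension $d$. If $R=0$ and $\phi$ lists the indicators of $D$ nonempty sets, each of them is a category of dimension at most $D$. If the sets are disjoint, each has dimension 1.

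The calibration examples and the test example $Z$ are drawn independently from $P$. By the *continuous case* we mean that the conditional distribution of $\alpha(Z)$ given $\phi(Z)$ is almost surely atomless. This can always be arranged by adding a little independent noise to the scores.

Replacing $(\alpha,\phi,\epsilon)$ by $(-\alpha,-\phi,1-\epsilon)$ will be called *reflection*. It preserves (4) and the categories and changes the sign of $r$. In the continuous case it therefore exchanges errors and non-errors, up to null sets.

## 3 Training conditional validity in a category

Let $G$ be a category of dimension $d$ with $P(G)>0$. Its training conditional error probability is

$$V=V_G:=P(\mathbf Z\setminus\Gamma\mid G).$$

In Propositions 1a and 1b we condition on which calibration examples lie in $G$ and on the values of all the others. Let $n$ be the number of calibration examples in $G$, and set

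$$N:=n+1,\qquad k^-:=\lceil\epsilon N-\epsilon d\rceil,\qquad k^+:=\lfloor\epsilon N+(1-\epsilon)d\rfloor.$$

If $n\ge d$, then $1\le k^-\le k^+\le n$ and $k^+-k^-\le d$. We write $\operatorname{kl}(q,E):=q\ln\frac qE+(1-q)\ln\frac{1-q}{1-E}$.

**Proposition 1a.** *Let $n\ge d$. For every $P$, the moments of $V$ are at most those of the beta distribution with parameters $k^+$ and $N-k^+$:*

$$\mathbb E V^m\le\prod_{j=0}^{m-1}\frac{k^++j}{N+j},\qquad m=1,2,\dots.\tag{5}$$

*Consequently,*

$$\mathbb P(V\ge E)\le e^{-N\operatorname{kl}(k^+/N,\,E)},\qquad k^+/N<E<1.\tag{6}$$

*In the continuous case, also*

$$\mathbb P(V\le E)\le e^{-N\operatorname{kl}(k^-/N,\,E)},\qquad 0<E<k^-/N.\tag{7}$$

Since $\operatorname{kl}(q,E)\ge2(E-q)^2$, (6) implies (3), which is trivial for $n<d$. As an illustration, take $\epsilon=5\%$, $n=9999$ and $d=50$. Then (6) gives $V<6.2\%$ with probability at least $99\%$, an excess of $1.2\%$. The first square root in (2) is about $4.7\%$ before any constant is applied.

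The ICP itself is a special case. Suppose $k:=\lfloor\epsilon(n+1)\rfloor\ge1$, take $\phi\equiv1$ and $R=0$, and run (4) at the level $(k-\frac12)/n$. Then $\hat\theta$ is the $k$th smallest score and $k^-=k^+=k$, so (6) implies (1).

*Proof of Proposition 1a.* Let $F$ be the sum of $R$ and the terms of (4) for the examples outside $G$. It is continuous and convex. It is also constant along the free vector $v$ defining $G$, because $\langle v,\phi(z)\rangle=0$ outside $G$.

Let $Z_1,Z_2,\dots$ be i.i.d. with distribution $P(\cdot\mid G)$, the first $n$ of them being the calibration examples in $G$. Write $\alpha_i:=\alpha(Z_i)$, $\phi_i:=\phi(Z_i)$ and $r_i(\theta):=\langle\theta,\phi_i\rangle-\alpha_i$. For a finite set $A$ of indices, let $\theta_A$ be the minimizer of smallest norm of $F+\sum_{i\in A}\rho(r_i)$, and let

$$L(A):=\{i\in A\mid r_i(\theta_{A\setminus\{i\}})>0\}$$

be the set of leave-one-out errors.

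Put $T:=\{1,\dots,n+m\}$ and $k:=k^+$. Call $M\subseteq T$ *rejected* if $r_i(\theta_{T\setminus M})>0$ for all $i\in M$; in particular, $\emptyset$ is rejected. The expected number of rejected sets of size $m$ is $\binom{n+m}m\mathbb EV^m$. So (5) will follow from the deterministic bound

$$\#\{M\text{ rejected}:|M|=m\}\le\binom{k+m-1}m.\tag{8}$$

Call the system $(F,(\alpha_i,\phi_i)_{i\in T})$ *regular* if

- (R1) $r_i(\theta_A)\ne0$ whenever $A\subseteq T$ and $i\in T\setminus A$;
- (R2) for every $\theta$, the vectors $\phi_i$ with $r_i(\theta)=0$ are linearly independent.

Regularity holds almost surely whenever the $\alpha_i$ are independent and atomless given the $\phi_i$. Indeed, $\theta_A$ does not depend on $\alpha_i$ for $i\notin A$, which gives (R1). A nontrivial relation $\sum a_i\phi_i=0$ among indices with $r_i(\theta)=0$ forces $\sum a_i\alpha_i=0$. Fixing one such relation for each dependent subset gives (R2).

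Suppose first that the system is regular, and put $K_M:=|L(T\setminus M)|$. By Lemma 2 below,

$$\sum_{M\text{ rejected}}x^{|M|}(1-x)^{K_M}=1.$$

Multiply by $(1-x)^{-k}$ and compare the coefficients of $x^m$:

$$\sum_{j=0}^m\ \sum_{\substack{M\text{ rejected}\\|M|=m-j}}c_j(K_M)=\binom{k+m-1}m,\qquad c_j(K):=\frac1{j!}\prod_{i=0}^{j-1}(k-K+i).\tag{9}$$

Here $c_0=1$. If $j\ge1$ and $|M|=m-j$, then $|T\setminus M|=N+j-1$, and Lemma 3 below with all $w_i=1$ gives

$$\epsilon N-\epsilon d\le K_M\le\epsilon N+(1-\epsilon)d+\epsilon(j-1).$$

Hence $k^-\le K_M\le k+j-1$. If $K_M\ge k$, one of the factors in $c_j(K_M)$ is zero. If $K_M<k$, all factors are positive and $c_j(K_M)=\binom{k-K_M+j-1}j\le(k-K_M)^j$. In both cases

$$0\le c_j(K_M)\le(k^+-k^-)^j.\tag{10}$$

Dropping the terms with $j\ge1$ from (9) proves (8).

For an arbitrary system we use two standard facts about the minimizers $\theta_A^\lambda$ obtained when $F$ is replaced by $F+\lambda\|\cdot\|^2$, $\lambda>0$. First, $\theta_A^\lambda\to\theta_A$ as $\lambda\to0$: we have $\|\theta_A^\lambda\|\le\|\theta_A\|$, and every weak limit point minimizes the original objective. Second, by strong convexity, $\theta_A^\lambda$ is continuous in the $(\alpha_i,\phi_i)$. These facts also show that $\theta_A$ is measurable.

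Choose $\lambda$ so small that all rejected sets stay rejected and

$$2\lambda|\langle\theta_A^\lambda,v\rangle|<k+1-\epsilon N-(1-\epsilon)d\qquad\text{for all }A\subseteq T.$$

This is possible since the right-hand side is positive. Next perturb the $\alpha_i$ so that the new system is regular, keeping these finitely many strict inequalities. Lemma 3 now gives $K_M<k+1+\epsilon(j-1)$, so that still $K_M\le k+j-1$ and $c_j(K_M)\ge0$. Thus (8) holds for the new system, and hence for the original one. This proves (5).

To deduce (6), consider $g(s):=\ln\frac{k+s}{(N+s)E}$. This function increases and vanishes at $s^*:=(NE-k)/(1-E)>0$. Markov's inequality with $m:=\lceil s^*\rceil$ gives

$$\ln\mathbb P(V\ge E)\le\sum_{j=0}^{m-1}g(j)\le\int_0^{s^*}g(s)\,ds=-N\operatorname{kl}(k/N,E).$$

Finally, in the continuous case reflection turns $V$ into $1-V$ and $k^+$ into $N-k^-$, which gives (7). ∎

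It remains to supply the lemmas. They concern any regular system with a finite index set $T$ and a continuous convex $F$ for which all $\theta_A$ exist. By the sum rule for subdifferentials, $\theta$ minimizes $F+\sum_{i\in A}\rho(r_i)$ if and only if there are *multipliers*

$$\eta_i\in\partial\rho(r_i(\theta)),\quad i\in A,\qquad\text{with}\qquad-\sum_{i\in A}\eta_i\phi_i\in\partial F(\theta).\tag{11}$$

The set $\partial\rho(r)$ is $\{-\epsilon\}$, $[-\epsilon,1-\epsilon]$ or $\{1-\epsilon\}$ according as $r<0$, $r=0$ or $r>0$. The first lemma is a version of Proposition 3.1 of Gibbs et al. (2025b).

**Lemma 1.** *Let $F$ be strongly convex and let $(\eta_i)$ be any multipliers for $\theta_A$. Then $\eta_i>0$ for $i\in L(A)$ and $\eta_i<0$ for $i\in A\setminus L(A)$.*

*Proof.* Let $J$ be the objective for $A\setminus\{i\}$ and $\theta'$ its unique minimizer. By (11), $\theta_A$ minimizes $J+\eta_ir_i$. If $\eta_i=0$, then $\theta_A=\theta'$ and $r_i(\theta_A)=0$, contrary to (R1). Comparing the values of $J+\eta_ir_i$ at $\theta'$ and $\theta_A$, and using $J(\theta')\le J(\theta_A)$, we get

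$$\eta_ir_i(\theta')\ge\eta_ir_i(\theta_A)\ge0.$$

So the nonzero numbers $\eta_i$ and $r_i(\theta')$ have the same sign. ∎

**Lemma 2.** *For all real numbers $x_i$, $i\in T$,*

$$\sum_{M\text{ rejected}}\ \prod_{i\in M}x_i\prod_{i\in L(T\setminus M)}(1-x_i)=1.\tag{12}$$

*Proof.* By (R1), adding $\lambda\|\cdot\|^2$ to $F$ with a small $\lambda>0$ changes none of the signs of $r_i(\theta_A)$, $i\notin A$. We may therefore assume that $F$ is strongly convex. We claim that for each $S\subseteq T$ there is exactly one rejected $M$ with

$$M\subseteq S\subseteq T\setminus L(T\setminus M).\tag{13}$$

Let $\theta^S$ be the unique minimizer of

$$F+\sum_{i\in T\setminus S}\rho(r_i)+\sum_{i\in S}\epsilon\max(-r_i,0),\tag{14}$$

and let $M_S:=\{i\in S\mid r_i(\theta^S)>0\}$. The optimality condition for (14) is (11) with $A=T$, changed as follows for $i\in S$. If $r_i(\theta)>0$, we require $\eta_i=0$. Otherwise we require $\eta_i\in\partial\rho(r_i(\theta))$ and $\eta_i\le0$.

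Discarding the zero multipliers indexed by $M_S$ shows that $\theta^S=\theta_{T\setminus M_S}$. Hence $M_S$ is rejected. The multipliers indexed by $S\setminus M_S$ are nonpositive, so $M_S$ satisfies (13) by Lemma 1.

Conversely, let a rejected $M$ satisfy (13), and take multipliers for $\theta:=\theta_{T\setminus M}$. For $i\in S\setminus M$, Lemma 1 gives $\eta_i<0$, whence $r_i(\theta)\le0$. For $i\in M$ we have $r_i(\theta)>0$, and we set $\eta_i:=0$. The optimality condition for (14) is then satisfied. So $\theta=\theta^S$ and $M=M_S$, which proves the claim.

The weights $\prod_{i\in S}x_i\prod_{i\in T\setminus S}(1-x_i)$ sum to 1 over all $S$. Their sum over the $S$ satisfying (13) is the term of (12) indexed by $M$. ∎

The last lemma is a leave-one-out form of the count of residual signs in Koenker and Bassett (1978).

**Lemma 3.** *Suppose that $F-\lambda\|\cdot\|^2$ is convex and constant along $v$, where $\lambda\ge0$. Suppose also that $w_i:=\langle v,\phi_i\rangle\in[0,1]$ for all $i$, and that the $\phi_i$ with $w_i>0$ span a space of dimension at most $d$. Then, for every $A\subseteq T$,*

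$$-\epsilon d\le\sum_{i\in L(A)}w_i-\epsilon\sum_{i\in A}w_i+2\lambda\langle\theta_A,v\rangle\le(1-\epsilon)d.$$

*Proof.* Let $\lambda>0$. Taking the inner product with $v$ in (11) gives $\sum_{i\in A}\eta_iw_i=-2\lambda\langle\theta_A,v\rangle$. The expression to be bounded therefore equals

$$\sum_{i\in A}w_i\bigl(\mathbf 1_{\{i\in L(A)\}}-\epsilon-\eta_i\bigr).$$

By Lemma 1, each bracket lies in $[-\epsilon,1-\epsilon]$ and vanishes unless $r_i(\theta_A)=0$. By (R2), at most $d$ terms are nonzero. The case $\lambda=0$ follows by adding $\lambda'\|\cdot\|^2$ to $F$ and letting $\lambda'\to0$; for small $\lambda'$ this affects neither regularity nor $L(A)$. ∎

The union bound turns Proposition 1a into a statement about many categories at once.

**Corollary 1.** *Let $\mathcal G$ be a finite family of categories of positive probability, and let $\Lambda:=\ln(2|\mathcal G|/\delta)$. In the continuous case, with probability at least $1-\delta$, all $G\in\mathcal G$ satisfy*

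$$|V_G-\epsilon|\le\sqrt{\frac{2\epsilon(1-\epsilon)\Lambda}{N_G}}+\frac{2d_G+3\Lambda}{N_G},$$

*where $d_G$ and $N_G$ are the values of $d$ and $N$ for $G$. The upper bound on $V_G-\epsilon$ holds for every $P$.*

*Proof.* Fix $G$; the bound is trivial if $n<d$. With $t:=|E-q|$ we have

$$\operatorname{kl}(q,E)=\int_q^E\frac{u-q}{u(1-u)}\,du\ge\frac{t^2}{2(q(1-q)+t)}.$$

This is at least $\Lambda/N$ for $t=\sqrt{2q(1-q)\Lambda/N}+2\Lambda/N$. For $q=k^\pm/N$ we have $|q-\epsilon|\le d/N$, and so $q(1-q)\le\epsilon(1-\epsilon)+d/N$. Now apply (6), (7), the inequality $\sqrt{2d\Lambda}\le d+\Lambda$, and the union bound. ∎

**Remark.** A function in a $D$-dimensional function space is determined by its values at $D$ suitable points. So for $\mathbf H=\mathbb R^D$ there are at most $2^D$ categories. Applied to all of them, Corollary 1 gives the first rate in (2) without its logarithm. Applied to $D$ of them, it leaves only $\ln(2D/\delta)$ under the square root.

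**Remark.** The full conformal predictor of Gibbs et al. (2025a), in its non-randomized form, accepts $z$ when $r(z,\hat\theta^z)\le0$, where $\hat\theta^z$ is fitted with $z$ added to the calibration set. It accepts every $z\in\Gamma$. Otherwise $r(z,\cdot)$ would vanish at a point of the segment from $\hat\theta$ to $\hat\theta^z$, and that point would have a smaller augmented objective than $\hat\theta^z$. Hence (3), (5) and (6) hold for this predictor too. This is a partial answer to the question of Vovk (2012, Section 8) about guarantees similar to (1) for full conformal predictors. There are no universal guarantees of this kind (Bian and Barber, 2023), and those of Liang and Barber (2025) assume stability.

Next we show that, for moderate $d$, the beta distribution approximates the actual law of $V$ in every continuous case. Let $\operatorname{bin}_{n,E}$ be the binomial distribution function with $n$ trials and success probability $E$. A beta variable with parameters $k$ and $N-k$ exceeds $E$ with probability $\operatorname{bin}_{n,E}(k-1)$.

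**Proposition 1b.** *Let $n\ge d$. In the continuous case,*

$$\sup_{E\in[0,1]}\bigl|\mathbb P(V>E)-\operatorname{bin}_{n,E}(k^+-1)\bigr|\le\frac{90\,d}{\sqrt{\epsilon(1-\epsilon)N}}.\tag{15}$$

*If $k^-=k^+$, the left-hand side is zero.*

The last statement recovers the exact law for the ICP. For fixed $\epsilon$ and $d=o(\sqrt n)$, (15) implies that $\sqrt n(V-\epsilon)$ is asymptotically normal with mean 0 and variance $\epsilon(1-\epsilon)$. The convergence is uniform in $P$, $\alpha$, $\phi$ and $R$, and needs no moment or density conditions.

*Proof.* Keep $F$ and $Z_1,Z_2,\dots$ as in the proof of Proposition 1a, and let $n$ vary. Let $V_n$ be the error probability of $\theta_{\{1,\dots,n\}}$ under $P(\cdot\mid G)$, and let $K_n:=|L(\{1,\dots,n\})|$. Let $B_n$ have the beta distribution with the parameters $k^+$ and $N-k^+$ corresponding to $n$.

All the systems involved are almost surely regular. Take expectations in (9) and divide by $\binom{n+m}m$. Since $\binom{n+m}{m-j}/\binom{n+m}m=\frac{n!}{(n+j)!}\frac{m!}{(m-j)!}$, we obtain

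$$\mathbb Ef(B_n)=\sum_{j\ge0}\frac{n!}{(n+j)!}\,\mathbb E\bigl[c_j(K_{n+j})f^{(j)}(V_{n+j})\bigr]$$

for $f(u)=u^m$. For such $f$ the terms are nonnegative and their sum is at most 1. By Fubini's theorem the identity extends to all entire $f$. By (10),

$$|\mathbb Ef(V_n)-\mathbb Ef(B_n)|\le\sum_{j\ge1}\Bigl(\frac{k^+-k^-}N\Bigr)^j\,\mathbb E|f^{(j)}(V_{n+j})|.\tag{16}$$

If $k^-=k^+$, then $V_n$ and $B_n$ have the same moments and hence the same law.

In general, put $s:=\epsilon(1-\epsilon)$. We may assume $N\ge16d$, since otherwise (15) is trivial. Then $k^+\ge\frac{15}{16}\epsilon N$ and $N-k^+\ge\frac{15}{16}(1-\epsilon)N$. The variance of $B_n$ is therefore at least $(\frac{15}{16})^2\frac{16}{17}\,s/N$. A log-concave density on $\mathbb R$ is bounded by the reciprocal of its standard deviation (Lovász and Vempala, 2007, Lemma 5.5). So the density of $B_n$ is at most $b_n:=1.1\sqrt{N/s}$. The same applies to all larger $n$, and $b_{n+j}\le(1+j/32)b_n$.

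Let $\Delta_n$ be the supremum distance between the distribution functions of $V_n$ and $B_n$. Let $\Psi$ be the distribution function with density $\psi(u):=(1-\cos u)/(\pi u^2)$, and put $f_E(u):=\Psi(\tau(E-u))$, where $\tau>0$. The smoothing inequality (Feller, 1971, Section XVI.3, Lemma 1) states that

$$\Delta_n\le2\sup_{E\in\mathbb R}|\mathbb Ef_E(V_n)-\mathbb Ef_E(B_n)|+\frac{24b_n}{\pi\tau}.\tag{17}$$

The function $\psi$ is entire of exponential type 1. Bernstein's inequality in $L^1(\mathbb R)$ (Boas, 1954, Chapter 11) gives $\|\psi^{(j)}\|_1\le\|\psi\|_1=1$, and so $\|f_E^{(j)}\|_1\le\tau^{j-1}$ for $j\ge1$. Integration by parts yields

$$\mathbb E|f_E^{(j)}(V_{n+j})|\le\mathbb E|f_E^{(j)}(B_{n+j})|+\Delta_{n+j}\|f_E^{(j+1)}\|_1\le\tau^j\Bigl(\frac{b_{n+j}}\tau+\Delta_{n+j}\Bigr).$$

Take $\tau:=N/(5d)$. Then (16) and (17) give

$$\Delta_n\le2\sum_{j\ge1}5^{-j}\Bigl(\Delta_{n+j}+\Bigl(1+\frac j{32}\Bigr)\frac{b_n}\tau\Bigr)+\frac{24b_n}{\pi\tau}\le\frac12\sup_{j\ge1}\Delta_{n+j}+\frac{45d}{\sqrt{sN}}.$$

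This also holds for every larger $n$, and the last term decreases in $n$. So $\Delta^*:=\sup_{j\ge0}\Delta_{n+j}\le1$ satisfies $\Delta^*\le\Delta^*/2+45d/\sqrt{sN}$, and (15) follows. ∎

## 4 Sharpness

Bai et al. (2021) found an asymptotic coverage bias of order $d/n$ for quantile regression in linear models with Gaussian features. The next result shows that the exact values $k^+$ and $k^-$ are attained once $n$ is large compared with $d\ln d$.

**Proposition 2.** *Let $2\le d\le n$ and $\epsilon(N-d)\notin\mathbb Z$. There is a continuous case with $R=0$ in which $G=\mathbf Z$ is a category of dimension $d$ and*

$$\sup_{E\in[0,1]}\bigl|\mathbb P(V>E)-\operatorname{bin}_{n,E}(k^+-1)\bigr|\le d\,e^{-(1-\epsilon)^2n/(2d)}.\tag{18}$$

*There is another in which this holds with $k^-$ in place of $k^+$ and $\epsilon^2$ in place of $(1-\epsilon)^2$.*

In this range, and for fixed $\epsilon$, the worst-case order of $|V-\epsilon|$ is thus $n^{-1/2}+d/n$. Here $k^+-k^-=d-1$, so the two beta distributions are at a distance of order $\min(1,d/\sqrt n)$. The second example therefore shows that the order of (15) cannot be improved. The condition $d=o(\sqrt n)$ for the normal limit is sharp as well.

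*Proof.* An example has object $(j,u)$ and label $y$, and these three components are independent. The variables $u$ and $y$ are uniform on $[0,1]$. The *type* $j$ is 0 with probability $(1+\epsilon)/2$ and is otherwise uniform on $\{1,\dots,d-1\}$. Let $e_0,\dots,e_{d-1}$ be the standard basis of $\mathbb R^d$, let $t$ be large, and set

$$(\phi,\alpha):=\begin{cases}(e_0,\ y)&\text{if }j=0,\\(e_0+t^ue_j,\ y-t^{2u})&\text{if }j\ge1.\end{cases}$$

Let $\Omega$ be the event that every type occurs in the calibration set and type 0 occurs at least $k^-$ times. Since $k^--1\le\epsilon n$, Hoeffding's inequality gives

$$\mathbb P(\Omega^c)\le e^{-(1-\epsilon)^2n/2}+(d-1)e^{-(1-\epsilon)n/(2(d-1))}.$$

This is strictly less than the right-hand side of (18).

Fix a calibration set in $\Omega$ with no ties and with all $u$ positive. Select the example of type 0 with the $k^-$th smallest label $y_0^*$. For each $j\ge1$ select the example $(j,u_j^*,y_j^*)$ of type $j$ with the largest $u$. Let $\theta$ be the unique vector for which $r$ vanishes at these $d$ examples. Then $r=y_0^*-y$ for type 0, and for type $j\ge1$

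$$r=y_0^*-y+t^{2u}-t^{u+u_j^*}+(y_j^*-y_0^*)t^{u-u_j^*}.$$

As $t\to\infty$, this tends to $-\infty$ for $0<u<u_j^*$ and to $+\infty$ for $u>u_j^*$.

We check (11) for large $t$. The $k^--1$ examples of type 0 with $y<y_0^*$ have multiplier $1-\epsilon$, and all other unselected examples have multiplier $-\epsilon$. Coordinate $j\ge1$ of the equation $\sum\eta_i\phi_i=0$ gives the selected example of type $j$ the multiplier $\epsilon\sum t^{u_i-u_j^*}$, the sum being over the other examples of that type. This tends to 0. Coordinate 0 then gives the selected example of type 0 a multiplier tending to

$$\epsilon(n-d)-(k^--1)=\epsilon(N-d)-\lfloor\epsilon(N-d)\rfloor-\epsilon.$$

For large $t$ all $d$ of these multipliers lie in the open interval $(-\epsilon,1-\epsilon)$. So $\theta$ is a minimizer. By complementary slackness every minimizer has $r=0$ at the selected examples, and hence $\hat\theta=\theta$.

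On $\Omega$, therefore, $V$ converges almost surely to the probability of the set

$$\{j=0,\ y<y_0^*\}\cup\bigcup_{i=1}^{d-1}\{j=i,\ u>u_i^*\}.$$

This is a union of $k^-+d-1=k^+$ statistically equivalent blocks. They are obtained by cutting at the largest remaining value of $u+\mathbf 1_{\{j=i\}}$ for $i=1,\dots,d-1$, and then $k^-$ times at the largest remaining value of $\mathbf 1_{\{j=0\}}-y$. These cuts are defined outside $\Omega$ too, and the total probability of the blocks has the beta distribution with parameters $k^+$ and $N-k^+$ (Tukey, 1947). So the upper limit of the left-hand side of (18) as $t\to\infty$ is at most $\mathbb P(\Omega^c)$.

For the second example, carry out the construction at level $1-\epsilon$ and reflect. ∎

## 5 Fuzzy categories

Gibbs et al. (2025a), Duchi (2025) and Bairaktari et al. (2025) also allow weights in place of indicators. Weights model fractional membership and shifts of the test distribution. For a fixed weight the rate of Section 3 persists.

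Let $w=\langle v,\phi(\cdot)\rangle$ take values in $[0,1]$, where $v$ is free. Suppose that $\{\phi(z)\mid w(z)>0\}$ spans a space of dimension $d$ and that $\mu:=\int w\,dP>0$. Let $P_w$ have density $w/\mu$ with respect to $P$. In this section $n:=l\mu$ is the expected total weight of the calibration set.

**Proposition 3.** *In the continuous case, with probability at least $1-\delta$,*

$$P_w(\mathbf Z\setminus\Gamma)\le\epsilon+\sqrt{\frac{8\epsilon\ln(1/\delta)}n}+\frac{2d+4+10\ln(1/\delta)}n.$$

*The same statement holds for $P_w(\Gamma)$ with $1-\epsilon$ in place of $\epsilon$.*

*Proof.* Apply the lemmas with $F=R$ to $l+m$ examples drawn from $P$, indexed by $T$. Put $c:=\epsilon\sum_{i\in T}w_i+d$. By Lemma 3, $\sum_{i\in L(A)}w_i\le c$ for all $A\subseteq T$.

In (12) take $x_i:=1-(1-x)^{w_i}=w_ix+\cdots$, a power series with nonnegative coefficients, and multiply by $(1-x)^{-c}$. Every term on the left then has nonnegative coefficients. Comparing the coefficients of $x^m$,

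$$\sum_{\substack{M\text{ rejected}\\|M|=m}}\ \prod_{i\in M}w_i\le\frac{c(c+1)\cdots(c+m-1)}{m!}\le\frac{(c+m/2)^m}{m!}.$$

Let $W:=nP_w(\mathbf Z\setminus\Gamma)$. The left-hand side has expectation $\binom{l+m}m\mathbb E(W/l)^m\ge\mathbb EW^m/m!$. So $\|W\|_m\le\|c\|_m+m/2$, where $\|\cdot\|_m$ is the $L^m$ norm.

A product of the $w_i$ involving $p$ distinct indices has expectation at most $\mu^p$. Expanding the power one index at a time, we get

$$\mathbb E\Bigl(\sum_{i\in T}w_i\Bigr)^m\le\prod_{j=0}^{m-1}\bigl((l+m)\mu+j\bigr)\le(n+3m/2)^m.$$

Thus $\|W\|_m\le\epsilon n+d+2m$. Put $a:=\epsilon n+d+2$. For $t>0$, Markov's inequality with $m:=\lceil t/4\rceil$ gives

$$\mathbb P(W>a+t)\le\Bigl(\frac{a+t/2}{a+t}\Bigr)^m\le\exp\Bigl(-\frac{t^2}{8(a+t)}\Bigr).$$

This is at most $\delta$ for $t:=\sqrt{8a\Lambda}+8\Lambda$, where $\Lambda:=\ln(1/\delta)$. The first statement follows since $\sqrt{8a\Lambda}\le\sqrt{8\epsilon n\Lambda}+d+2+2\Lambda$. The second follows by reflection. ∎

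## 6 The leave-one-out estimate

When $d$ is comparable with $n$, or infinite, $V$ can be far from $\epsilon$. Gibbs et al. (2025b) propose to correct this using the leave-one-out error rate, and they prove consistency in a proportional asymptotic regime. Lemma 2 gives a distribution-free guarantee for finite samples.

In this section $G$ is any measurable set with $P(G)>0$. It need not be a category, and $\mathbf H$ may be infinite-dimensional. We define $V$ and $n$, and condition, as in Section 3. Let $K$ be the number of calibration examples in $G$ on which the predictor errs when that example alone is left out of (4).

**Proposition 4.** *Let $n\ge1$. In the continuous case, with probability at least $1-\delta$,*

$$\operatorname{kl}(K/n,V)\le\frac1n\ln\frac{6n^{3/2}}\delta.$$

*Proof.* Define $F$ and the $Z_i$ as in the proof of Proposition 1a. Since $P(\cdot\mid G)\ll P$, the systems are almost surely regular. In (12) take all $x_i=x\in[0,1]$, keep only the terms with $|M|=m$, and take expectations:

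$$\binom{n+m}m x^m\,\mathbb E\bigl[(1-x)^KV^m\bigr]\le1.$$

Multiplying by $\beta^{n+m}/(n+m)!$, where $\beta>0$, and summing over $m\ge0$, we obtain

$$\mathbb E\bigl[(1-x)^Ke^{\beta xV}\bigr]\le n!\,\beta^{-n}e^\beta.$$

Let $k\in\{0,\dots,n-1\}$ and $k/n<E<1$. Choose $\beta:=(n-k)/(1-E)$, and define $x\in(0,1]$ by $\beta(1-x)=k/E$. Then $\beta-\beta xE=n$, and Markov's inequality (with $0^0:=1$) gives

$$\mathbb P(K=k,\ V\ge E)\le\frac{n!\,e^n}{n^n}\,e^{-n\operatorname{kl}(k/n,E)}\le e\sqrt n\,e^{-n\operatorname{kl}(k/n,E)}.$$

For each $k$ choose $E$ so that $n\operatorname{kl}(k/n,E)=\ln(6n^{3/2}/\delta)$, and sum over $k$. The probability that the bound fails with $V>K/n$ is at most $e\delta/6<\delta/2$. Reflection handles $V<K/n$. ∎

**Remark.** A hold-out set with $n$ examples in $G$ would give the same bound with 2 in place of $6n^{3/2}$. Dividing $\delta$ by the size of a fixed finite grid makes the bound uniform over a grid of levels, feature maps and penalties. It then remains valid when these are tuned on the calibration set itself.

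## 7 Conclusion

Within a category, quantile regression has training conditional guarantees close to those of an ICP whose order statistic has been moved by at most $d$ places. The dimension contributes a bias of order $d/n$, which can be attained, and it does not enter the term of order $n^{-1/2}$. In any dimension the actual error probability can be estimated from the leave-one-out errors.

Two questions are left open. For $d>1$ we have not proved the exact inequality $\mathbb P(V>E)\le\operatorname{bin}_{n,E}(k^+-1)$, only its counterparts (5), (6) and (15). We also do not know whether the logarithm of $n$ can be removed from the bound on $|K/n-V|$ implied by Proposition 4.

## Appendix A: Relation to random convex programs

Beta laws extending those for classical tolerance regions are known for convex programs with random constraints (Campi and Garatti, 2008), for the minimization of expected shortfall (Ramponi and Campi, 2018), and for abstract boundary schemes (Calafiore, 2026). Bounds resembling Proposition 4 are known for compression schemes (Campi and Garatti, 2023; Garatti and Campi, 2026).

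In those settings the solution is unchanged when an inactive example is added or removed. Quantile regression lacks this property, because every strictly accepted example has the nonzero multiplier $-\epsilon$ in (11). Those results therefore do not apply to it directly.

Several of our tools come from this area. Computing moments by means of fresh examples is standard in it. The case $m=1$ of that computation is the sampling lemma of Gärtner and Welzl (2001). Partitions of the Boolean cube into intervals, such as (13), are known for nondegenerate LP-type problems and violator spaces; see Brise and Gärtner (2009, Section 4) and the references there. Separately, closing a smoothing inequality by a recursion in the sample size is familiar from proofs of the Berry–Esseen theorem, such as Bolthausen's (1984).

Two further steps are needed here. The first is the auxiliary problem (14). It keeps the part $\epsilon\max(-r_i,0)$ of the loss for all examples, including the fresh ones. This leaves a one-sided problem, and it does not change the solution when all the fresh examples are errors. The second is the choice of coefficient in (9). The number of leave-one-out errors grows with the sample size, but by Lemma 3 it grows slowly enough that no term of (9) is negative.
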